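# COVERAGE ACCURACY OF WAVELET CONFIDENCE INTERVALS FOR DISCRETE DATA

Claude

*Autonomous unpublished manuscript*

We study Edgeworth expansions for the wavelet estimator of a regression function at a point, on a dyadic design, with no smoothness assumption on the error law. Expansions of every order hold for all laws with finite moments if and only if the wavelet filter has a transcendental coefficient. For an algebraic filter, the best remainder valid for all laws and all points is $N^{-\kappa}$ up to logarithms, where $N$ is the number of observations per resolution cell and $\kappa$ is an explicit arithmetic height. Daubechies' filters of lengths 4 and 6 have $\kappa=4$ and $\kappa=16$. We deduce the best coverage accuracy that corrected wavelet intervals can reach with lattice errors.

*Key words and phrases.* Confidence interval, Edgeworth expansion, lattice distribution, wavelet filter, height.

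## 1. Introduction.

Edgeworth expansions are the usual tool for measuring and improving the coverage of confidence intervals in curve estimation; see Hall (1991, 1992), Neumann (1995) and Calonico, Cattaneo and Farrell (2018). Picard and Tribouley (2000) brought this tool to wavelet regression. They select a resolution level on one half of the sample and expand the law of the estimator computed on the other half. This gives an interval of order $r$ for each $r\ge2$, whose accuracy improves with $r$. Their self-similarity condition on the regression function has been studied at length [Giné and Nickl (2010), Hoffmann and Nickl (2011), Armstrong (2021)]. Their condition on the errors, an integrable characteristic function, does not appear to have been revisited. It excludes binary responses and counts.

For the Haar wavelet some such condition is needed. The estimator is then an average of $N$ observations, and for lattice data its law has jumps of order $N^{-1/2}$ [Esseen (1945)]. Other wavelets give unequal weights, and unequal weights can smooth a lattice. Albers, Bickel and van Zwet (1976) obtain a remainder $o(N^{-1})$ for well spread weights, and Klartag and Sodin (2012) obtain a normal approximation of order $N^{-1}$ for typical weights. Angst and Poly (2017) and Bobkov (2018) use Diophantine conditions on the errors, which rule out lattice laws. None of these results says how far the expansion can be pushed for a given wavelet. Its weights are far from typical, since they are generated from finitely many numbers by additions and multiplications.

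We determine how far it can be pushed. There are two cases.

*Transcendental filters.* If one filter coefficient is transcendental, expansions of all orders hold for every error law with finite moments. No Diophantine condition is required.

*Algebraic filters.* Otherwise, as for all of Daubechies' wavelets, the expansions are accurate down to $N^{-\kappa}$, up to logarithms. At rational points, lattice errors produce jumps of that size. The exponent $\kappa$ is computed from the denominators and the Galois conjugates of the filter.

The proofs borrow several ideas. Bounding a characteristic function through the distance from a multiple of the weight vector to the integer lattice is standard in Littlewood–Offord theory [Rudelson and Vershynin (2008)]. Showing that rounded values obey an exact recursion is Pisot's device [see Salem (1963)], and counting atoms through conjugates goes back to Garsia (1962). A contrast between algebraic and transcendental parameters is familiar for Bernoulli convolutions [Varjú (2019)]. Our contribution is to make these arguments work for scaling functions, with matching upper and lower bounds.

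Sections 2 and 3 describe the model and the intervals. Section 4 defines $\kappa$, and Section 5 states the results. Section 6 derives them from one inequality, which is proved in Appendix A. Appendix B contains the remaining proofs.

## 2. Model.

**2.1. Wavelets.** Let $\phi$ be a continuous real function supported in $[0,L]$, with integral 1 and orthonormal integer translates, such that
$$\phi(x)=\sum_{k=0}^La_k\phi(2x-k),\qquad a_0a_L\ne0 .$$
The filter is $a(z)=\sum a_kz^k$. It has a zero of order $\nu\ge1$ at $-1$, and $\nu$ is the number of vanishing moments of the wavelet. We use the standard identities
$$a(1)=2,\qquad a(z)a(1/z)+a(-z)a(-1/z)=4,\qquad \sum_k\phi(x+k)=1. \tag{1}$$
A *cycle* is a periodic orbit of $z\mapsto z^2$ in $\mathbb C\setminus\{0\}$. Orthonormality implies Cohen's criterion: the only cycle on which $a(-z)$ vanishes identically is $\{1\}$ [Daubechies (1992), Section 6.3].

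We write $P[l]$ for the coefficient of $z^l$ in $P$, and $\|P\|$ for the Euclidean norm of the coefficients. For $0\le x\le1$ put
$$A_k(z)=\prod_{i=0}^{k-1}a(z^{2^i}),\qquad P_x(z)=\sum_{i=0}^{L-1}\phi(x+i)z^i .$$
Then $P_x(1)=1$, and iterating the refinement equation gives
$$\sum_{l\ge0}\phi\Big(\frac{x+l}{2^k}\Big)z^l=P_x(z)A_k(z). \tag{2}$$

**2.2. Regression.** Let $n$ be a power of 2 and let $\vartheta\in[0,1)$. We observe
$$X_i=f(t_i)+\varepsilon_i,\qquad t_i=(i+\vartheta)/n,\quad 0\le i<n,$$
with independent centered errors. The half sample on which Picard and Tribouley compute their estimator corresponds to $\vartheta=1/2$. The letters $c,C$ denote positive constants that may change from line to line.

## 3. Confidence intervals.

**3.1. The estimator.** Let $x_0\in(0,1)$. We consider the levels $j$ with $2^j\le n$ and $L2^{-j}\le\min(x_0,1-x_0)$, so that the boundary plays no role. Put $N=n2^{-j}=2^m$ and $K(y,u)=\sum_k\phi(y-k)\phi(u-k)$. The projection estimator is
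$$\hat f_j(x_0)=\frac1N\sum_iw_iX_i,\qquad w_i=K(2^jx_0,2^jt_i).$$
The weights are bounded, at most $2LN$ of them are nonzero, and $\sum w_i=N$ by (1). Hence $\sum w_i^2\asymp N$. The standardized statistic is
$$S=b\,\big(\hat f_j(x_0)-E\hat f_j(x_0)\big),\qquad b^{-2}=\operatorname{Var}\hat f_j(x_0).$$

**3.2. Corrected bounds.** Let $\Psi_r$ be the Edgeworth approximation to the distribution function of $S$ that uses the cumulants of order at most $r$ and keeps the terms down to size $N^{-(r-2)/2}$. Thus $\Psi_2=\Phi$ and $\Psi_3(t)=\Phi(t)+\frac16E(S^3)(1-t^2)\Phi'(t)$. Put
$$\Delta_r=\sup_t|P(S\le t)-\Psi_r(t)|.$$
We say that *the expansion of order $r$ holds* if $\Delta_r=O(N^{-(r-1)/2})$. Under the condition of Section 4.1, $b\asymp\sqrt N$ and $\Psi_r'$ is bounded. So if $\Psi_r(u_\alpha)=\alpha$,
$$\big|P\big(f(x_0)\ge\hat f_j(x_0)-u_\alpha/b\big)-\alpha\big|\le\Delta_r+C\sqrt N\,|E\hat f_j(x_0)-f(x_0)|. \tag{3}$$
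Two such bounds give an equal-tailed interval.

Let $L_s(M)$ be the set of functions whose derivative of order $\lceil s\rceil-1$ is Hölder with exponent $s-\lceil s\rceil+1$ and constant $M$. For a given error law, the best accuracy available from any level and any correction is
$$\mathcal E_n=\inf_{j,\ \ell(\cdot)}\ \sup_{0<\alpha<1}\ \sup_{f\in L_s(M)}\big|P_f\big(f(x_0)\ge\hat f_j(x_0)-\ell(\alpha)\big)-\alpha\big|,$$
where $\ell$ ranges over all nonrandom functions.

## 4. Assumptions, and the height of a filter.

**4.1. Assumption on the errors.** Let $\varepsilon_i'$ be an independent copy of $\varepsilon_i$.

CONDITION $E(r)$. There are a constant $B$ and a nonzero measure $\mu$, compactly supported in $(0,\infty)$, such that for all $i$ and $n$ we have $E|\varepsilon_i|^{r+1}\le B$ and the law of $|\varepsilon_i-\varepsilon_i'|$ is at least $\mu$.

This holds for all nondegenerate i.i.d. errors with $r+1$ moments. It also holds for Bernoulli or Poisson responses whose means stay in a compact subset of $(0,1)$ or $(0,\infty)$, respectively.

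**4.2. The exponent $\kappa$.** Call the filter *algebraic* if all the $a_k$ are algebraic numbers, and *transcendental* otherwise. In the second case put $\kappa=\infty$.

In the first case let $\mathbb F=\mathbb Q(a_0,\dots,a_L)$, with degree $D$ and ring of integers $\mathcal O$. Let $\mathfrak a$ be the fractional ideal generated by the $a_k$. It contains $\sum a_{2k}=1$, so the norm $q$ of $\mathfrak a^{-1}$ is a positive integer. For a rational filter, $q$ is the common denominator.

For each of the $D$ embeddings $\sigma:\mathbb F\to\mathbb C$, let $P^\sigma$ be obtained by applying $\sigma$ to the coefficients of $P$. The transfer operator [see Eirola (1992)]
$$\mathcal L_\sigma h(z)=\frac12\sum_{\zeta^2=z}|a^\sigma(\zeta)|^2h(\zeta),\qquad|z|=1,$$
acts on the real trigonometric polynomials of degree less than $L$. Let $\rho_\sigma^2$ be its spectral radius on this space. We define
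$$\kappa=\log_2q+\sum_\sigma\log_2\rho_\sigma. \tag{4}$$
By Lemma 1 below, $2^{\kappa k}$ is, up to a power of $k$, the projective height over $\mathbb F$ of the coefficient vector of $A_k$.

PROPERTY 1. *We have $\rho_\sigma\ge\sqrt2$, with equality if $\sigma$ is real. Thus $\kappa\ge\log_2q+D/2$, with equality if $\mathbb F$ is totally real. In all cases $\kappa\ge3/2$.*

PROPERTY 2. *Daubechies' filter with $\nu\ge2$ vanishing moments is algebraic, and $\kappa\ge D(4\nu-3-\log_2\nu)/2$. For $\nu=2$, $\kappa=4$. For $\nu=3$, $\kappa=16$. For each $\nu\ge2$ there is also a transcendental filter with $\nu$ vanishing moments and two more coefficients than Daubechies' filter.*

## 5. Main results.

Let $\gamma=\kappa$ if the filter is algebraic. Otherwise let $\gamma>1/2$ be arbitrary.

THEOREM 1. *Let $r\ge2$ and assume $E(r)$. Then, for $N\ge2$,*
$$\Delta_r\le C\big(N^{-(r-1)/2}+N^{-\gamma}(\log N)^{\gamma-1/2}\big),$$
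*where $C$ depends only on $\phi,r,\gamma,B$ and $\mu$.*

THEOREM 2. *Let the filter be algebraic. Assume $E(2)$, and that each $\varepsilon_i$ takes its values in a translate of one fixed lattice. If $x_0$ and $\vartheta$ are rational, there is $c>0$ such that, for $N\ge2$,*
$$\sup_tP(S=t)\ge c\,N^{-\kappa}(\log N)^{-LD}.$$
*The logarithm can be omitted if $\mathbb F$ is totally real. For arbitrary $x_0$ and $\vartheta$, the inequality holds with its right side raised to the power $L^2$.*

Since $\Psi_r$ is continuous, $\Delta_r$ is at least half the largest atom of $S$. The two theorems therefore give the following.

COROLLARY. *For any $x_0$ and $\vartheta$, the following are equivalent:*

(i) *expansions of all orders hold for all nondegenerate i.i.d. errors with finite moments;*

(ii) *they hold for one such law that is lattice;*

(iii) *the filter is transcendental.*

THEOREM 3. *Let the errors be i.i.d., nondegenerate and lattice, with finite moments. Let $x_0$ and $\vartheta$ be rational, and let $0<s\le\nu$. For an algebraic filter,*
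$$\mathcal E_n=n^{-2s\kappa/(2s+2\kappa+1)}$$
*up to a factor lying between two powers of $\log n$. For a transcendental filter, $\mathcal E_n=n^{-s+o(1)}$.*

REMARKS. The undersmoothed estimator in Theorem 2 of Picard and Tribouley (2000) is a projection estimator whose level is chosen from independent data. Theorem 1 is uniform in $j$ and $x_0$, so it applies conditionally on those data. It supplies the expansion that they need, with no assumption on the characteristic function, whenever $r<2\kappa+1$. By Property 1 this covers their third order interval for every continuous wavelet.

Their interval of order $r$ has accuracy $n^{-s(r-1)/(r+2s)}$, apart from the cost of adaptation. The rate in Theorem 3 is this expression at $r=2\kappa+1$. With lattice errors the sequence of improvements thus stops at that order, even if exact quantiles replace the expansions.

For Daubechies' filter of length 4, with lattice errors and rational $x_0,\vartheta$, we obtain
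$$cN^{-4}\le\Delta_r\le CN^{-4}(\log N)^{7/2}\qquad\text{for all }r\ge9 .$$
Formula (4) gives $\kappa=1/2$ for the Haar filter, in agreement with the classical result.

Our results concern dyadic sample sizes and, like those of Picard and Tribouley, statistics that are not studentized. The lower bound of Theorem 3 does not apply to randomized intervals. At an irrational $x_0$ we show only that the critical exponent lies between $\kappa$ and $L^2\kappa$.

## 6. Proofs of theorems.

**6.1. Preliminaries.** Put $\tau=\gamma-1/2>0$, and let $\langle u\rangle$ be the distance from $u$ to the nearest integer. The main step is the following inequality.

PROPOSITION 1. *There are $c,N_0$, depending only on $\phi$ and $\tau$, such that for $N\ge N_0$ and $0<|t|\le cN^\tau$,*
$$Q(t):=\sum_i\langle tw_i\rangle^2\ge cN\min\big(t^2,|t|^{-1/\tau}\big).$$

The next two lemmas concern algebraic filters.

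LEMMA 1. *For every $\sigma$, every $k\ge1$ and every complex polynomial $P$ of degree less than $L$,*
$$\|PA_k^\sigma\|\ge c\,|P(1)|\rho_\sigma^k,\qquad\|A_k^\sigma\|\le Ck^L\rho_\sigma^k .$$
*If $\sigma$ is real, $\|A_k^\sigma\|=2^{k/2}$.*

LEMMA 2. *The values of $\phi$ at rational points lie in $\mathbb F$.*

After an integer translation, which preserves the grid $(\mathbb Z+\vartheta)/N$, we can write
$$K(2^jx_0,u)=\sum_{k=0}^{L-1}c_k\phi(u-k),\qquad\sum c_k=1,\quad|c_k|\le\|\phi\|_\infty. \tag{5}$$
The $c_k$ are values of $\phi$ on $2^jx_0+\mathbb Z$. By (2), the weights are the coefficients of
$$W(z)=\Gamma(z^N)P_\vartheta(z)A_m(z),\qquad\Gamma(z)=\sum c_kz^k. \tag{6}$$

**6.2. Proof of Theorem 1.** We may assume that $N$ is large. Let $\chi$ be the characteristic function of $S$, and $\hat\Psi_r$ the Fourier–Stieltjes transform of $\Psi_r$. Take $T=\sqrt N\,\{N/(C_1\log N)\}^\tau$, with $C_1$ to be chosen. Esseen's smoothing inequality gives
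$$\Delta_r\le C\int_{-T}^T\frac{|\chi(u)-\hat\Psi_r(u)|}{|u|}\,du+\frac CT .$$
The last term is of order $N^{-\gamma}(\log N)^{\gamma-1/2}$.

The variable $S$ is a sum of at most $2LN$ independent terms, each with $L^{r+1}$ norm $O(N^{-1/2})$. The Taylor expansion of $\log\chi$ [Bhattacharya and Ranga Rao (1976), Section 9] therefore gives, for $|u|\le\log N$,
$$|\chi(u)-\hat\Psi_r(u)|\le CN^{-(r-1)/2}\big(|u|^{r+1}+|u|^{3(r-1)}\big)e^{-u^2/4}.$$
This range contributes $O(N^{-(r-1)/2})$. The contribution of $\hat\Psi_r$ on $|u|>\log N$ is smaller than every power of $N$.

Since $1-\cos2\pi x\ge8\langle x\rangle^2$, Condition $E(r)$ implies
$$|Ee^{iu\varepsilon_i}|^2\le1-8\int\langle uy/2\pi\rangle^2\mu(dy).$$
Multiply these bounds and use Proposition 1. For $\log N\le|u|\le T$ we get
$$|\chi(u)|\le\exp\Big\{-4\int Q\Big(\frac{uyb}{2\pi N}\Big)\mu(dy)\Big\}\le\exp\{-c\min(u^2,C_1\log N)\},$$
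with $c$ independent of $C_1$. For $C_1$ large this is at most $N^{-r}$. □

**6.3. Proof of Theorem 2.** The statistic $S$ is an affine function of $U=\sum_iW[i]Z_i$, where the $Z_i$ are independent integer-valued variables with bounded variances.

Let $x_0$ and $\vartheta$ be rational. By Lemma 2, $\Gamma$ and $P_\vartheta$ have coefficients in $\mathbb F$, and only finitely many $\Gamma$ occur as $j$ varies. By (6), $U\in d^{-1}\mathfrak a^m$ for a fixed integer $d$, and $\|W^\sigma\|\le C\|A_m^\sigma\|$. Chebyshev's inequality shows that, with probability at least $1/2$,
$$|\sigma(U)-E\sigma(U)|\le R_\sigma:=C\|A_m^\sigma\|\quad\text{for all }\sigma .$$
Two distinct values $U,U'$ satisfy $\prod_\sigma|\sigma(U-U')|\ge d^{-D}q^{-m}$. If both obey the preceding bounds, then
$$|U-U'|\ge cq^{-m}\prod_{\sigma\ne\mathrm{id}}R_\sigma^{-1}.$$
They also lie in an interval of length $2R_{\mathrm{id}}$. So half the mass of $U$ is carried by at most $Cq^m\prod_\sigma R_\sigma$ points. By Lemma 1 this number is at most $Cm^{LD}N^\kappa$, and at most $CN^\kappa$ if $\mathbb F$ is totally real.

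For arbitrary $x_0$ and $\vartheta$, (6) shows that $U$ is a function of the $L^2$ variables $\sum_pA_m[p]Z_{p+i+Nk}$, $0\le i,k<L$. Apply the same count to each of them, with $1-1/(2L^2)$ in place of $1/2$. □

**6.4. Proof of Theorem 3.** For a polynomial $p$ of degree less than $\nu$, the Strang–Fix identity gives $\sum_kp(x+k)\phi(x+k)=\int p\phi$, and the kernel $K$ reproduces $p$. The grid $(\mathbb Z+\vartheta)/N$ is a union of $N$ translates of $\mathbb Z$. Hence $N^{-1}\sum w_ip(t_i)=p(x_0)$. By Taylor's formula, the bias on $L_s(M)$ is at most $C2^{-js}=C(N/n)^s$. Inequality (3) and Theorem 1, with $r\ge2\gamma+1$, give
$$\mathcal E_n\le CN^{-\gamma}(\log N)^{\gamma-1/2}+CN^{s+1/2}n^{-s}.$$
Choose $N\asymp n^{2s/(2s+2\gamma+1)}$. This proves both upper bounds, since $\gamma$ is arbitrary in the transcendental case.

For the lower bounds, fix $j$ and $\ell$, and let $\mathcal E$ be their worst coverage error. Let $F$ be the distribution function of $S$ and put $u_\alpha=b\ell(\alpha)$. Taking $f=0$ gives $|F(u_\alpha)-\alpha|\le\mathcal E$ for all $\alpha$. So $\mathcal E$ is at least half the largest atom of $S$. In particular $\mathcal E\ge c$ when $N$ is bounded, and we may assume that $N$ is large.

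Let $\varphi$ be smooth and supported in $[-\delta,\delta]$, with $0\le\varphi\le\varphi(0)=1$. For small fixed $\delta$ we have $|N^{-1}\sum w_i\varphi(2^j(t_i-x_0))|\le1/2$. The functions $\pm c2^{-js}\varphi(2^j(\cdot-x_0))$ belong to $L_s(M)$, and they give
$$|F(u_\alpha\pm\beta)-\alpha|\le\mathcal E\quad\text{for all }\alpha,\qquad\text{with }\beta\ge cN^{s+1/2}n^{-s}.$$
Suppose that $\mathcal E\le1/8$. For $\alpha\in[1/4,3/4]$, Chebyshev's inequality gives $|u_\alpha|\le3$. If $\alpha'=\alpha+3\mathcal E$, then $F(u_{\alpha'}-\beta)>F(u_\alpha+\beta)$, so $u_{\alpha'}-u_\alpha>2\beta$. Hence $2\beta\lfloor1/(6\mathcal E)\rfloor\le6$. In all cases,
$$\mathcal E\ge c\min(1,N^{s+1/2}n^{-s})\ge cn^{-s}.$$
For an algebraic filter, use this bound when $N\ge n^{2s/(2s+2\kappa+1)}$, and Theorem 2 otherwise. □

## APPENDIX A: PROOF OF PROPOSITION 1

**A.1. Preliminaries.** Put $\tilde a=a/a_0$ and $G_k=a_0^{-k}A_k$. Let $G=\prod_{i\ge0}\tilde a(z^{2^i})$, a formal power series. Then $G(z)=G_k(z)G(z^{2^k})$. By (2),
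$$g_p(x):=(P_xG)[p]=a_0^{-k}\phi\Big(\frac{x+p}{2^k}\Big)\qquad\text{whenever }0\le p<2^k,\ 0\le x\le1. \tag{7}$$
Let $\mathcal V$ be the space of functions on $[0,1]$ spanned by $\phi(\cdot+i)$, $0\le i<L$. It contains the constants and all the $g_p$. It is spanned by $g_0,\dots,g_{L-1}$, because $G[0]=1$. In particular $\phi$ does not vanish identically on $[0,1]$. The unit sphere of $\mathcal V$ is equicontinuous, so
$$\sum_{i=0}^{N'-1}h\Big(\frac{i+\vartheta}{N'}\Big)^2\ge cN'\|h\|_\infty^2\qquad(h\in\mathcal V,\ N'\ge N_0). \tag{8}$$
For $0\le l<2^e$, define $\mathsf T_{e,l}h(x)=a_0^{-e}h((x+l)/2^e)$. By (7), $\mathsf T_{e,l}\,g_p=g_{2^ep+l}$, so this operator maps $\mathcal V$ into itself.

LEMMA 3. *If the filter is algebraic, the vectors $(G[l],G[l-1],\dots,G[l-L+1])$, $l\ge0$, span $\mathbb F^L$ over $\mathbb Q$.*

LEMMA 4. *If the filter is transcendental, some $\mathsf T_{e,l}$ has a transcendental eigenvalue on $\mathcal V$.*

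**A.2. Reduction to the scaling function.** Define
$$Q_k(t,x)=\sum_{p=0}^{2^k-1}\Big\langle t\phi\Big(\frac{x+p}{2^k}\Big)\Big\rangle^2 .$$
We shall prove that
$$Q_m(t,\vartheta)\ge cN\min(t^2,|t|^{-1/\tau})\qquad(N\ge N_0,\ 0<|t|\le cN^\tau). \tag{9}$$

This implies the proposition. Indeed, on $[k,k+1)$ the function (5) equals $c_k\phi(u-k)$ plus terms involving only $c_0,\dots,c_{k-1}$. With $\delta=(Q(t)/N)^{1/2}$, the triangle inequality gives
$$\big(Q_m(tc_k,\vartheta)/N\big)^{1/2}\le\delta+C\sum_{k'<k}|tc_{k'}| .$$
Suppose that $\delta\le\epsilon|t|^{-1/(2\tau)}$ for a small constant $\epsilon$, since otherwise we are done. If $|tc_{k'}|\le C\delta$ for all $k'<k$, then (9) gives $\min(|tc_k|,|tc_k|^{-1/(2\tau)})\le C'\delta$. The second entry is at least $c|t|^{-1/(2\tau)}>C'\delta$, so $|tc_k|\le C'\delta$. After $L$ steps we get $|t|=|\sum tc_k|\le C\delta$, that is, $Q(t)\ge cNt^2$.

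For $|t|\le t_0:=1/(2\|\phi\|_\infty)$, inequality (9) follows from (8). From now on $|t|\ge t_0$. We shall split the grid into interlaced coarser grids: for $k\le m$,
$$Q_m(t,\vartheta)=\sum_{i=0}^{N'-1}Q_k\Big(t,\frac{i+\vartheta}{N'}\Big),\qquad N'=2^{m-k}. \tag{10}$$

**A.3. Algebraic filters.** Let $\omega_1,\dots,\omega_D$ be a $\mathbb Z$-basis of $\mathcal O$, and let $\omega_1^*,\dots,\omega_D^*$ be the dual basis for the trace form. Then $\sum_v\omega_v\sigma(\omega_v^*)$ equals 1 if $\sigma=\mathrm{id}$, and 0 otherwise.

By Lemma 3 there are positive integers $e,d_1$ such that the integer combinations of its first $2^e$ vectors include $d_1\mathcal O^L$. Hence every real polynomial $R$ of degree less than $L$ satisfies
$$\sum_{l,v}\langle d_1\omega_vR[l]\rangle^2\le C\sum_{l<2^e}\langle(RG)[l]\rangle^2. \tag{11}$$

We claim that there are $\eta,c_1,k_1>0$ such that, for $k\ge k_1$ and $x\in[0,1)$,
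$$Q_{k+e}(t,x)\le\eta^2\quad\Longrightarrow\quad|t|\ge c_12^{k\tau}. \tag{12}$$
Assume the left side, and put $P=ta_0^{k+e}P_x$. By (7), $\sum_{l<2^{k+e}}\langle(PG)[l]\rangle^2\le\eta^2$.

*Step 1: rounding.* Let $0\le i\le k$. The polynomial $PG_i$ has degree less than $L2^i$. So there are polynomials $R_p$ of degree less than $L$ with
$$PG_i=\sum_{p<2^i}z^pR_p(z^{2^i}),\qquad PG=\sum_{p<2^i}z^p(R_pG)(z^{2^i}).$$
Applying (11) to each $R_p$ and summing, we obtain
$$\sum_{l,v}\langle d_1\omega_v(PG_i)[l]\rangle^2\le C\eta^2 .$$
Choose an integer $d_2\ge1$ with $d_2\omega_v^*\in\mathcal O$ for all $v$. Replace each coefficient $u$ of $PG_i$ by $d_2\sum_vn_v\omega_v^*$, where $n_v$ is an integer nearest to $d_1\omega_vu$. This produces $\Pi_i\in\mathcal O[z]$, with $\deg\Pi_0<L$, such that
$$\|\Pi_i-d_1d_2PG_i\|\le C\eta,\qquad\|\Pi_i^\sigma\|\le C\eta\quad(\sigma\ne\mathrm{id}). \tag{13}$$

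*Step 2: the rounded values obey the recursion.* Choose an integer $d_3\ge1$ with $d_3\tilde a\in\mathcal O[z]$. For $i<k$, the coefficients of $d_3\{\Pi_{i+1}-\tilde a(z^{2^i})\Pi_i\}$ are algebraic integers. Since $G_{i+1}=\tilde a(z^{2^i})G_i$, (13) bounds all their conjugates by $C\eta$. Fix $\eta$ so that $C\eta<1$. These coefficients then have norm less than 1 in absolute value, so they vanish. Therefore
$$\Pi_k=\Lambda A_k,\qquad\Lambda=a_0^{-k}\Pi_0\in\mathbb F[z].$$

*Step 3: the norm of $\lambda=\Lambda(1)$.* Put $\theta=d_1d_2a_0^e$. For $i=k$, (13) reads
$$\|(\Lambda-\theta tP_x)A_k\|\le C,\qquad\|\Lambda^\sigma A_k^\sigma\|\le C\quad(\sigma\ne\mathrm{id}).$$
By Lemma 1,
$$|\lambda-\theta t|\le C2^{-k/2},\qquad|\sigma(\lambda)|\le C\rho_\sigma^{-k}\quad(\sigma\ne\mathrm{id}).$$
As $|t|\ge t_0$, we get $0<|\lambda|\le2|\theta t|$ if $k_1$ is large enough.

By Gauss's lemma, the fractional ideal generated by the coefficients of a product is the product of the ideals of the factors. The ideal of $A_k$ is thus $\mathfrak a^k$. Since $\Lambda A_k\in\mathcal O[z]$, the coefficients of $\Lambda$ lie in $\mathfrak a^{-k}$, and so does $\lambda$. Hence
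$$q^k\le\prod_\sigma|\sigma(\lambda)|\le C|t|\prod_{\sigma\ne\mathrm{id}}\rho_\sigma^{-k}.$$
Since $\rho_{\mathrm{id}}=\sqrt2$, this proves (12).

Now take the least $k\ge k_1$ with $|t|<c_12^{k\tau}$. Then $2^k\le C|t|^{1/\tau}$, so $k+e\le m$ when $|t|\le cN^\tau$. By (10) and (12),
$$Q_m(t,\vartheta)\ge\eta^22^{m-k-e}\ge cN|t|^{-1/\tau}.$$
This is (9).

**A.4. Transcendental filters.** By Lemma 4, fix $\mathsf T=\mathsf T_{e,l}$, a transcendental number $\lambda$, and a nonzero linear map $\xi:\mathcal V\to\mathbb C$ with $\xi\circ\mathsf T=\lambda\xi$. Choose $p_0<L$ with $\xi(g_{p_0})\ne0$.

Consider the $2^{d^2}$ polynomials of degree less than $d$ with coefficients in $\{0,\dots,2^d-1\}$. Their values at $\mathsf T$ lie in a ball of radius $C^d$, in a space of dimension at most $L$. So two of these values are within $C^d2^{-d^2/L}$ of each other. Let $R\ne0$ be the difference of the two polynomials, and put $X=a_0^{ed}R(\mathsf T)$. We fix $d\ge2L(e+4)\tau$ so large that the operator norm of $X$ on $(\mathcal V,\|\cdot\|_\infty)$ is at most $2^{-d^2/(2L)}$.

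Put $h_i=a_0^LX^ig_{p_0}$. Since $R(\lambda)\ne0$, we have $\xi(h_i)\ne0$, so no $h_i$ vanishes. For $i\ge L$, $h_i$ lies in the range of $X^L$, on which $X$ is invertible. Thus
$$c\|h_i\|_\infty\le\|h_{i+1}\|_\infty\le2^{-d^2/(2L)}\|h_i\|_\infty\quad\text{for all }i\ge0 .$$
Let $i$ be the first index with $|t|\,\|h_i\|_\infty\le1/2$. Since $|t|\ge t_0$,
$$|t|\,\|h_i\|_\infty\ge c,\qquad2^{di}\le C|t|^{2L/d}. \tag{14}$$

Put $k=edi+L$. Expand $R(\mathsf T)^i$ and use $\mathsf Tg_p=g_{2^ep+l}$ together with (7). This gives integers $u_p$ such that
$$h_i(x)=\sum_{p<2^k}u_p\,\phi\Big(\frac{x+p}{2^k}\Big),\qquad\sum|u_p|\le(d2^d)^i\le4^{di}.$$
Therefore $t^2h_i(x)^2=\langle th_i(x)\rangle^2\le16^{di}Q_k(t,x)$ for every $x$. By (14), $2^k\le C|t|^{1/\tau}$, so $2^{m-k}\ge N_0$ when $|t|\le cN^\tau$. Combining (8), (10) and (14), we obtain
$$Q_m(t,\vartheta)\ge cN2^{-(e+4)di}\ge cN|t|^{-1/\tau}.$$
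This is (9), and the proposition is proved. □

## APPENDIX B: PROOFS OF THE LEMMAS AND PROPERTIES

**B.1. A branching lemma.** Let the filter be algebraic and fix $\sigma$. Call $\zeta$ a *child* of $z$ if $\zeta^2=z$ and $a^\sigma(\zeta)\ne0$.

LEMMA 5. *For $z\in\mathbb C\setminus\{0,1\}$, the number of descendants of $z$ in generation $k$ is nondecreasing and tends to infinity.*

PROOF. The polynomial identities in (1) hold for $a^\sigma$, so every nonzero point has a child. Suppose that the numbers stay bounded. Then there is a line of descent $z=z_0,z_1,\dots$ with $a^\sigma(-z_i)=0$ for all large $i$. The $z_i$ take finitely many values, so one value recurs infinitely often. That value is periodic, every $z_i$ lies on its cycle, and $a^\sigma(-\zeta)=0$ on the whole cycle. Now $\sigma$ extends to an automorphism of $\overline{\mathbb Q}$, which permutes the cycles. By Cohen's criterion the cycle is $\{1\}$, so $z=1$. □

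**B.2. Proof of Lemma 1.** Integrals below are over the unit circle, with total mass 1. We have
$$\mathcal L_\sigma^k|P|^2(z)=2^{-k}\sum_{\zeta^{2^k}=z}|A_k^\sigma(\zeta)P(\zeta)|^2,\qquad\|PA_k^\sigma\|^2=\int\mathcal L_\sigma^k|P|^2 .$$
The upper bound follows from the Jordan form, since the space has dimension $2L-1$. The identity $\mathcal L_\sigma h(1)=2h(1)$ shows that $\rho_\sigma^2\ge2$. If $\sigma$ is real, (1) gives $\mathcal L_\sigma1=2$. Then $\|A_k^\sigma\|^2=2^k$, and $\rho_\sigma^2=2$ by positivity.

The Cauchy–Schwarz inequality gives
$$2^k|P(1)|=|(PA_k^\sigma)(1)|\le(L2^k)^{1/2}\|PA_k^\sigma\| .$$
This proves the lower bound when $\rho_\sigma^2=2$, and also for bounded $k$.

Suppose that $\rho_\sigma^2>2$. The operator preserves the cone of nonnegative trigonometric polynomials. By the Perron–Frobenius theorem for cones, there is $h\ge0$, $h\ne0$, with $\mathcal L_\sigma h=\rho_\sigma^2h$. If $h$ vanished at 1 to an order $v$ with $0\le v<2\nu$, comparing leading terms would give $\rho_\sigma^2=2^{1-v}\le2$. Hence
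$$h(z)\le C|1-z|^{2\nu}. \tag{15}$$

Choose a short open arc $I$ around 1 such that, for $z\in I$, the square root $\zeta$ near $-1$ lies outside $I$ and satisfies $|a^\sigma(\zeta)|\ge c|1-z|^\nu$. The Hermitian form $P\mapsto\mathcal L_\sigma^k|P|^2(z)$ is positive definite exactly when $z$ has at least $L$ descendants in generation $k$. This condition is open in $z$. By Lemma 5 and compactness, it holds for all $z\notin I$ once $k\ge k_0$. For $z\in I$, apply $\mathcal L_\sigma$ once more and keep only the square root near $-1$. We obtain, on the whole circle,
$$\mathcal L_\sigma^{k_0+1}|P|^2\ge c\|P\|^2|1-z|^{2\nu}\ge c|P(1)|^2h .$$
Apply $\mathcal L_\sigma^{k-k_0-1}$ and integrate. □

**B.3. Proof of Lemma 3.** Suppose that a nonzero $\mathbb Q$-linear form on $\mathbb F^L$ annihilates the vectors. Representing it by the trace, we find a nonzero $R\in\mathbb F[z]$ with $\sum_\sigma R^\sigma G^\sigma=0$. So it is enough to show that the $G^\sigma$ are linearly independent over $\mathbb C(z)$. We use the shortest-relation argument familiar for Mahler functions [see Nishioka (1996)].

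Take a relation $\sum r_\sigma G^\sigma=0$ with the fewest nonzero terms. It has at least two, say those of $\sigma$ and $\sigma'$. Substituting $z^2$ for $z$ gives a relation with coefficients $r_\sigma(z^2)/\tilde a^\sigma(z)$, which must be proportional to the first. Write $r_{\sigma'}/r_\sigma=p_1/p_2$ with coprime polynomials. Then
$$\tilde a^\sigma(z)\,p_1(z^2)\,p_2(z)=\tilde a^{\sigma'}(z)\,p_1(z)\,p_2(z^2).$$
Every child, for $\sigma'$, of a zero of $p_1$ is therefore a zero of $p_1$. By Lemma 5, $p_1$ has no zeros outside $\{0,1\}$. The same holds for $p_2$. Hence $\tilde a^{\sigma'}/\tilde a^\sigma=z^u(1+z)^v$ with integers $u,v$.

Both polynomials have constant term 1 and degree $L$, so $u=v=0$. Since $a(1)=2$, it follows that $a^\sigma=a^{\sigma'}$. The $a_k$ generate $\mathbb F$, so $\sigma=\sigma'$, a contradiction. □

**B.4. Proofs of Lemma 2 and Lemma 4.** Let $\mathbf v(x)=(\phi(x+i))_{0\le i<L}$. For $0\le l<2^e$, let $T_{e,l}$ be the matrix with entries $A_e[2^ei+l-i']$, $0\le i,i'<L$. By (2), $\mathbf v((x+l)/2^e)=T_{e,l}\mathbf v(x)$.

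Put $x^*=l/(2^e-1)$. The product formula for $A_k$ gives $T_{e,l}^k=T_{ek,l_k}$, where $l_k=(2^{ek}-1)x^*$. Orthonormality gives $A_k[p]=\int\phi((u+p)/2^k)\phi(u)\,du$. Hence
$$(T_{e,l}^k)_{ii'}=\int\phi\Big(i+\frac{u+l_k-i'}{2^{ek}}\Big)\phi(u)\,du\longrightarrow\phi(i+x^*)\qquad(k\to\infty). \tag{16}$$

It follows that $\mathbf v(x^*)$ is the only fixed vector of $T_{e,l}$ whose entries sum to 1. As the unique solution of a linear system over $\mathbb F$, it lies in $\mathbb F^L$. Every rational in $[0,1)$ has the form $(x^*+p)/2^k$, so Lemma 2 follows from (2).

We turn to Lemma 4. If $a_0$ is transcendental, the constant function is an eigenvector of $\mathsf T_{1,0}$ with eigenvalue $1/a_0$. Suppose then that $a_0$ is algebraic and $a_p$ is transcendental.

On the rational function field $\overline{\mathbb Q}(a_p)$, the formula $|R|_*=2^{\deg R}$ defines a non-Archimedean absolute value that is trivial on $\overline{\mathbb Q}$. Extend it to $\overline{\mathbb Q}(a_0,\dots,a_L)$. At most $L$ algebraic numbers $\zeta$ satisfy $|a(\zeta)|_*\le1$, since otherwise Lagrange interpolation would give $|a_p|_*\le1$. Choose a cycle that avoids them. Let $e$ be its length and $\zeta$ one of its points. Then $|A_e(\zeta)|_*>1$, so $A_e(\zeta)$ is transcendental.

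For $0<l<2^e-1$, the trace of $T_{e,l}$ is the sum of the coefficients of $A_e$ with index congruent to $l$ modulo $2^e-1$. As $\zeta^{2^e-1}=1$,
$$A_e(\zeta)-2^e=\sum_{l=1}^{2^e-2}(\zeta^l-1)\operatorname{tr}T_{e,l}.$$
So one of these traces is transcendental. Fix that $l$, and note that $0<x^*<1$.

The space $\mathcal V$ is the quotient of the row vectors by $\mathcal K=\{\mathbf c:\mathbf c\mathbf v=0\text{ on }[0,1]\}$, and $\mathsf T_{e,l}$ is induced by $\mathbf c\mapsto a_0^{-e}\mathbf cT_{e,l}$. For $\mathbf c\in\mathcal K$, the integral formula in (16) shows that $\mathbf cT_{e,l}^k=0$ for large $k$. The map is thus nilpotent on $\mathcal K$, and $\operatorname{tr}\mathsf T_{e,l}=a_0^{-e}\operatorname{tr}T_{e,l}$. This number is transcendental, so some eigenvalue is too. □

**B.5. Proofs of Property 1 and Property 2.** The statements about $\rho_\sigma$ were proved in B.2. Suppose that $\kappa<3/2$. Then $q=1$ and $D\le2$, so the $a_k$ are totally real algebraic integers. By (1), $\sum_k\sigma(a_k)^2=2$ for each $\sigma$. By the arithmetic–geometric mean inequality, $\sum_\sigma\sigma(a_k)^2\ge D$ whenever $a_k\ne0$. So only two coefficients are nonzero, and $a=1+z^L$. Then $\phi=L^{-1}1_{[0,L]}$, which is not continuous. This proves Property 1.

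Daubechies' filters satisfy
$$a(z)a(1/z)=4(1-y)^\nu p_\nu(y),\qquad y=\frac{2-z-z^{-1}}4,\quad p_\nu(y)=\sum_{k<\nu}\binom{\nu-1+k}ky^k .$$
The roots of $a$ are therefore algebraic, and so is the filter, since $a(1)=2$. Let $q_0$ be the common denominator of the coefficients of $a(z)a(1/z)$. Gauss's lemma gives $\mathfrak a^2=q_0^{-1}\mathcal O$, so $q=q_0^{D/2}$. The extreme coefficient is $\pm4^{2-2\nu}\binom{2\nu-2}{\nu-1}$, and this binomial coefficient has at most $\log_2\nu$ factors 2. Hence $\log_2q_0\ge4\nu-4-\log_2\nu$, which gives the general bound.

For $\nu=2$ the coefficients of $a(z)a(1/z)$ are $(-1,0,9,16,9,0,-1)/8$, and $\mathbb F=\mathbb Q(\sqrt3)$. So $q=8$ and $\kappa=3+1=4$.

For $\nu=3$ they are $(3,0,-25,0,150,256,150,0,-25,0,3)/128$. Here $a(z)=(1+z)^3R(z)/4$, with
$$4R(z)=(1+u+v)+2(1-u)z+(1+u-v)z^2,\qquad u^2=10,\quad v^2=5+2u .$$
Thus $D=4$ and $q=2^{14}$. Two embeddings are real. For the other two, $u=-\sqrt{10}$ and $v$ is imaginary, so on the unit circle
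$$|R^\sigma|\le(\sqrt6+1+\sqrt{10})/2<4 .$$
It follows that $\mathcal L_\sigma|1-z|^6\le|1-z|^6$. This is incompatible with an eigenfunction satisfying (15) for an eigenvalue greater than 2. So $\rho_\sigma=\sqrt2$ for all four embeddings, and $\kappa=14+2=16$.

Finally, replace $p_\nu(y)$ by $p_\nu(y)+\epsilon y^\nu(1-2y)$, with $\epsilon$ small and transcendental. The identities for the filter in (1) are preserved. On $[0,1]$ we have $1\le p_\nu\le\binom{2\nu-1}\nu<4^{\nu-1}$, so the new polynomial stays strictly between 0 and $4^{\nu-1}$. A real spectral factor then defines an orthonormal, continuous scaling function [Daubechies (1992), Sections 6.1, 6.3 and 7.1]. Its filter has degree $2\nu+1$, and it is transcendental because $a(z)a(1/z)$ has a transcendental coefficient. □
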